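\documentclass[reqno, 12pt]{amsart}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}

\title[Least Favourable Spacings for Scan Statistics]{Exact Least Favourable Renewal Spacings for Linear and Circular Scan Statistics with $k=3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60E15, 62G30, 60K05, 05A15}
\keywords{Scan statistics, Renewal spacings, Least favourable distribution, Riccati equation, Persistence exponent}

\begin{document}

\begin{abstract}
Let points be separated by independent, identically distributed spacings, and let $q$ be the probability that three given consecutive points fit in a window of width $w$. We ask which spacing law with a prescribed $q$ makes such clusters hardest to avoid. On the line and on the circle, we find the exact minimum of the generating function of the no-cluster probabilities, for every $q\in(0,1)$ and every positive argument. This gives the smallest possible mean waiting time for a cluster. We also prove that the smallest no-cluster probability for $n$ spacings is asymptotic, as $n\to\infty$, to $(\cosh s)^{-n}$ on the circle and to $e^s(1+s)^{-1}(\cosh s)^{-n}$ on the line, where $e^{2s}-1-2s=4q\cosh^2 s$ and $s>0$. These asymptotics are attained by exponential spacings mixed with an explicit proportion of long gaps. The main tool is a change of variable in a Riccati equation that makes the problem convex. For clusters of $k\ge4$ points we determine the smallest decay factor only up to a factor $k-1$.
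\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,X_2,\dots$ be independent random variables with common law $\mu$, regarded as the spacings between consecutive points. Three consecutive points form a \emph{cluster} when they fit in a window of width $w$, that is, when $X_i+X_{i+1}\le w$. For $n\ge2$ spacings, the probabilities of seeing no cluster on the line and on the circle are
\begin{align*}
f_n&=\PP(X_i+X_{i+1}>w\text{ for }1\le i<n),\\
b_n&=\PP(X_i+X_{i+1}>w\text{ for }1\le i<n,\text{ and }X_n+X_1>w).
\end{align*}
They are the renewal counterparts of $1-P(3;n+1,w)$ and $1-P_c(3;n,w)$ in the notation of \cite{GNW}. Uniformly distributed points arise from exponential spacings by conditioning on the total length; here the total length is left free. We put $f_0=f_1=1$ and
\[
F(t)=\sum_{n\ge0}f_nt^n,\qquad B(t)=\sum_{n\ge2}\frac{b_n}{n}t^n,\qquad \lambda=\lim_{n\to\infty}f_n^{1/n}.
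\]
Thus $F(1)$ is the mean number of spacings up to the first cluster. Fix $q\in(0,1)$, put $p=1-q$, and let $\cM_q$ be the class of all laws on $\mathbb R$ with $\PP(X_1+X_2\le w)=q$. Atoms are allowed.

The reflection $X_i\mapsto w-X_i$ turns the absence of clusters into the event that all adjacent sums are less than $w$. This is double coverage of the circle by arcs of length $w$, the event behind the scan statistic with $k=N-1$. Our extremal laws are supported on $[0,w]$, so their reflections are again spacing laws, and the theorems for $k=3$ solve the corresponding coverage problems as well.

The number $q$ is the error probability of a single window. To control the whole scan from $q$ alone, one must minimize the quantities above over $\cM_q$. The obstacle is that the constraint is quadratic in $\mu$ and $f_n$ has degree $n$, so the problem has no evident convexity.

The classical bound in terms of $q$ comes from association \cite{EPW}: increasing events of independent variables are positively correlated. It gives $f_n\ge p^{n-1}$, hence $\lambda\ge p$ and $F(1)\ge1+1/q$. Sharper bounds for moving sums \cite{Lai,BH,GN} use joint probabilities of several windows, and \cite{DK} gives Poisson approximations for rare clusters. Exact results concern particular laws. Majumdar and Dhar \cite{MD} found $\lambda=2/\pi$ for all continuous laws symmetric about $w/2$. Aurzada, Mukherjee and Zeitouni \cite{AMZ} characterized the decay factor of a moving average as an eigenvalue, and Aurzada and Raschel \cite{AR} found the generating functions for uniform innovations. Recently Yuan \cite{Yuan} obtained $P(3;N,w)$, $P_c(3;N,w)$ and $P_c(N-1;N,w)$ in closed form. He conditions on the spacing farthest from $w/2$, which leads to a Riccati equation. We have not found the minimization over $\mu$ in this literature. The related eigenvalue problem for graphs with nested neighbourhoods has been studied in the direction of maximization; see \cite{BFP}.

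In this paper we use the fact that Yuan's recursion holds for every spacing law, with the law entering as a control in the Riccati equation. When the logarithm of the solution is taken as the independent variable, the constraint becomes a positive definite quadratic form plus linear terms. We obtain the exact minima of $F(t)$, $B(t)$ and $\lambda$ over $\cM_q$, together with the cases of equality. For example,
\[
\min_{\mu\in\cM_q}\lambda=\frac1{\cosh s},\qquad\text{where }s>0\text{ and }\frac{e^{2s}-1-2s}{4\cosh^2s}=q.
\]
As $p\to0$ this is asymptotic to $2\sqrt{p/\log(1/p)}$, whereas association gives only $p$. The infima of the individual probabilities $f_n$ and $b_n$ are found up to a factor $1+o(1)$ as $n\to\infty$.

Section 2 sets up the recursion for a general law. Section 3 makes the change of variable, and Section 4 proves the identity from which the bounds on $F$ and $B$ follow. Section 5 treats the transfer operator. Section 6 collects the closed-form minima and ends with a bound for larger clusters. By scaling, we take $w=2$ unless stated otherwise.

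\section{Rank Modeling and Recursive Formulations}

Call a spacing \emph{long} if it exceeds $1$, and \emph{short} otherwise. Order the spacings by their deviations $|X_i-1|$. At equal deviation put short spacings above long ones, and break the remaining ties with independent uniform variables. Let $R_i$ be the conditional probability, given $X_i$ and its tie-breaker, that an independent copy lies below it. These \emph{ranks} are independent and uniform on $[0,1]$, and almost surely, for $i\ne j$,
\begin{equation}\label{rule}
X_i+X_j>2\iff\text{the one of larger rank is long.}
\end{equation}
This is the usual construction of a threshold graph by adding dominating and isolated vertices; see \cite{DHJ}. It shows that $f_n$ and $b_n$ depend on $\mu$ only through the \emph{profile}
\[
a(x)=\PP(X_1\text{ is long}\mid R_1=x),\qquad 0\le x\le1.
\]
Profiles that agree almost everywhere are identified.

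Let $f_n(x)$ be the probability that $n$ spacings on the line contain no cluster and all have rank at most $x$. Then $f_0(x)=1$ and $f_1(x)=x$. For $n\ge2$ we condition on the largest rank, as in \cite[Sections 2 and 4]{Yuan}. By \eqref{rule} the spacing that carries it must be long, and then it puts no further restriction on its neighbours. Removing it cuts a line into two independent lines, or opens a circle into one line. Hence
\begin{equation}\label{rec}
f_n(x)=\sum_{i=1}^n\int_0^x a(y)f_{i-1}(y)f_{n-i}(y)\,dy,\qquad
b_n=n\int_0^1a(y)f_{n-1}(y)\,dy.
\end{equation}
The case $n=2$ gives
\begin{equation}\label{pq}
p=2\int_0^1x\,a(x)\,dx,\qquad q=2\int_0^1x\,(1-a(x))\,dx.
\end{equation}

For $t>0$ put $F(t,x)=\sum_nf_n(x)t^n$, so that $F(t,1)=F(t)$. Summing \eqref{rec} gives, with values in $[0,\infty]$,
\begin{align}
F(t,x)&=1+t\int_0^x\big(a(y)F(t,y)^2+1-a(y)\big)\,dy,\label{ric}\\
B(t)&=t\int_0^1a(y)\big(F(t,y)-1\big)\,dy.\label{circ}
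\end{align}
The partial sums $F_n=\sum_{j\le n}f_j(x)t^j$ satisfy, almost everywhere,
\begin{equation}\label{partial}
\partial_xF_n\le t\,(aF_{n-1}^2+1-a).
\end{equation}
In particular $\partial_x\log F_n\le t(aF+1-a)$. Integrating and letting $n\to\infty$, we get
\begin{equation}\label{finite}
\log F(t)\le B(t)+t.
\end{equation}

\section{Riccati Equation and Logarithmic Time}

Fix $t>0$ with $F(t)<\infty$, and put $\ell=\log F(t)$. By \eqref{ric}, the function $T(x)=\log F(t,x)$ satisfies
\[
dT=t\big(ae^T+(1-a)e^{-T}\big)\,dx.
\]
It is therefore an increasing bi-Lipschitz map of $[0,1]$ onto $[0,\ell]$. Define functions $\zeta$ and $\eta$ of $T\in[0,\ell]$ by
\begin{equation}\label{change}
t\,a\,dx=e^{-T}\zeta(T)\,dT,\qquad t\,(1-a)\,dx=e^T\eta(T)\,dT.
\end{equation}
They are nonnegative, and $\zeta+\eta=1$ on $[0,\ell]$. We set both equal to zero on $(\ell,\infty)$. Adding the two equations gives
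\begin{equation}\label{x}
t\,x(T)=1-e^{-T}+2\int_0^T\eta(S)\sinh S\,dS
=e^T-1-2\int_0^T\zeta(S)\sinh S\,dS.
\end{equation}
Thus $t$, $\ell$ and $\eta$ determine the profile.

For a bounded measurable function $g$ with bounded support in $[0,\infty)$, define
\begin{gather*}
Y(g)=1+2\int_0^\infty g(T)\sinh T\,dT,\qquad I(g)=\int_0^\infty g(T)(1-e^{-T})\,dT,\\
\cE(g)=\int_0^\infty\!\!\int_0^\infty G(S,T)g(S)g(T)\,dS\,dT,\qquad
G(S,T)=2e^{-\max(S,T)}\sinh\min(S,T).
\end{gather*}

\begin{lemma}\label{dictionary}
If $F(t)<\infty$ and $r=1/F(t)$, then
\begin{align}
Y(\eta)&=t+r, & qt^2&=Y(\eta)^2-1-2I(\eta)+\cE(\eta),\label{eta}\\
Y(\zeta)&=F(t)-t, & pt^2&=2I(\zeta)-\cE(\zeta),\label{zeta}
\end{align}
and
\begin{equation}\label{B}
B(t)=r-1-\log r-I(\eta).
\end{equation}
\end{lemma}

\begin{proof}
The formulae for $Y$ are \eqref{x} at $T=\ell$. By \eqref{pq} and \eqref{change},
\[
pt^2=2\int_0^\ell t\,x(T)e^{-T}\zeta(T)\,dT,\qquad
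qt^2=2\int_0^\ell t\,x(T)e^{T}\eta(T)\,dT.
\]
Inserting the second form of \eqref{x} in the first integral gives \eqref{zeta}. In the second integral insert the first form, and use
\[
e^T-1=2\sinh T-(1-e^{-T}),\qquad
2e^T\sinh S=G(S,T)+4\sinh S\sinh T\quad(S\le T).
\]
The result is $2(Y-1)-2I+\cE+(Y-1)^2$, evaluated at $\eta$, which proves \eqref{eta}. Finally \eqref{circ} and \eqref{change} give $B(t)=I(\zeta)=\ell-1+e^{-\ell}-I(\eta)$.
\end{proof}

The construction can be reversed. Take $\ell>0$ and a measurable $\eta:[0,\ell]\to[0,1]$, and put $\zeta=1-\eta$ on $[0,\ell]$ and
\[
t=Y(\eta)-e^{-\ell}=e^\ell-Y(\zeta).
\]
Define $x(T)$ and $a$ by \eqref{x} and \eqref{change}. Then $x(\ell)=1$, and $e^{T(x)}$ is a bounded solution of \eqref{ric}. For any law with profile $a$, induction on \eqref{partial} gives $F_n\le e^{T(x)}$. So $F(t,x)$ is also a bounded solution, and it equals $e^{T(x)}$ by Gronwall's inequality. Lemma \ref{dictionary} therefore holds for this law with the given $\ell$ and $\eta$.

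We need one explicit family. Let $0<\beta<1$, $\alpha=1-\beta$ and $s>0$, and consider the density
\begin{equation}\label{family}
\frac st\,e^{s(1-y)}\big(\beta\one_{(0,1)}(y)+\alpha\one_{(1,2)}(y)\big).
\end{equation}
When its mass is at most $1$, let $\mu^+_{\beta,s,t}$ be the law obtained by placing the remaining mass at $2$, and $\mu^-_{\beta,s,t}$ the law obtained by placing it at $0$. Suppose that $s\le\ell$ and $\eta=\beta$ on $[0,s]$ in the reverse construction. Comparing \eqref{family} with \eqref{change} under $T=s|y-1|$ shows that the profile is realized by $\mu^+_{\beta,s,t}$ if $\eta=0$ on $(s,\ell]$, and by $\mu^-_{\beta,s,t}$ if $\eta=1$ on $(s,\ell]$.

\section{Quadratic Forms and a Tangent Identity}

Since $G(S,T)=2e^{-S-T}\int_0^{\min(S,T)}e^{2U}\,dU$, we have
\[
\cE(g)=2\int_0^\infty e^{2U}\Big(\int_U^\infty e^{-T}g(T)\,dT\Big)^2dU.
\]
Hence $\cE(g)\ge0$, with equality only when $g=0$ almost everywhere. For $\beta>0$ and $s\ge0$ let $g_0=\beta\one_{[0,s]}$. Direct integration gives
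\begin{equation}\label{potential}
\int_0^sG(S,T)\,dS=2\Big(1-e^{-T}-e^{-s}\sinh T+\big(\cosh(T-s)-1\big)\one_{\{T>s\}}\Big).
\end{equation}
The values of the three functionals at $g_0$ are
\begin{equation}\label{values}
\begin{gathered}
Y_0=1+2\beta(\cosh s-1),\qquad I_0=\beta(s-1+e^{-s}),\\
\cE_0=\beta^2(2s-3+4e^{-s}-e^{-2s}).
\end{gathered}
\end{equation}

\begin{lemma}\label{tangent}
Every bounded measurable $g\ge0$ of bounded support satisfies
\[
\cE(g)-\cE_0=4\beta\big(I(g)-I_0\big)-2\beta e^{-s}\big(Y(g)-Y_0\big)+D,
\]
where
\[
D=\cE(g-g_0)+4\beta\int_s^\infty g(T)\big(\cosh(T-s)-1\big)\,dT.
\]
Moreover $D\ge0$, with equality exactly when $g=g_0$ almost everywhere.
\end{lemma}

\begin{proof}
Expand $\cE(g_0+(g-g_0))$ and evaluate the cross term by \eqref{potential}. Both terms of $D$ are nonnegative, and the first vanishes only at $g_0$.
\end{proof}

Put
\[
h(s)=\frac{e^{2s}-1-2s}{4}.
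\]
Both $h(s)$ and $h(-s)$ increase strictly from $0$ to $\infty$ on $s\ge0$, and $h(s)+h(-s)=\sinh^2s$. Take $\beta=1/2$ in Lemma \ref{tangent}, and choose $s\ge0$ so that $Y_0=\cosh s$ equals $Y(g)$. Since $2I_0-\cE_0=h(-s)$, we obtain
\begin{equation}\label{key}
Y(g)=\cosh s\quad\Longrightarrow\quad 2I(g)-\cE(g)\le h(-s),
\end{equation}
with equality exactly when $g=\frac12\one_{[0,s]}$.

\section{Transfer Operator and the Hyperbolic Kernel}

Write $X_i=\chi(U_i)$, where $\chi$ is nonincreasing and the $U_i$ are independent and uniform on $(0,1)$. Almost everywhere,
\[
\one_{\{\chi(u)+\chi(v)>2\}}=\one_{\{v<d(u)\}},
\]
where $d:(0,1)\to[0,1]$ is nonincreasing and $\int_0^1d=p$. Let $K$ be the operator on $L^2(0,1)$ with this symmetric kernel. Then $f_n=\langle1,K^{n-1}1\rangle$ and $b_n=\operatorname{tr}K^n$ for $n\ge2$.

The norm $\|K\|$ is an eigenvalue with an eigenfunction $\phi\ge0$, and $\|K\|\phi\le\langle1,\phi\rangle$ pointwise. Applying $K^{n-1}$ to this inequality and integrating gives $f_n\ge\|K\|^n$. Hence $\lambda=\|K\|$, and
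\begin{equation}\label{sandwich}
\lambda^n\le f_n\le\lambda^{n-1},\qquad pf_n\le b_n\le f_n,
\end{equation}
where the lower bound for $b_n$ is association.

The function
\[
\frac{h(s)}{\cosh^2s}=\frac{1-(1+2s)e^{-2s}}{(1+e^{-2s})^2}
\]
increases strictly from $0$ to $1$ on $s\ge0$. Let $s_*$ be the point where it equals $q$, and put
\[
t_*=\cosh s_*,\qquad\lambda_*=1/t_*,\qquad c=\frac1{1+e^{2s_*}},\qquad\mu_*=\mu^+_{1/2,s_*,t_*}.
\]
The law $\mu_*$ is that of $\min(X,2)$, where $X$ is exponential of rate $s_*$ with probability $1-c$ and is a gap longer than the window with probability $c$. Note that $\lambda_*^2=4c(1-c)$. Since $\mu_*([y,2])=c+\frac12\lambda_*e^{s_*(1-y)}$ for $0\le y\le2$, its kernel $K_*$ is bounded by a hyperbola:
\[
d_*(u)=c+\frac{c(1-c)}{\max(u,2c)-c}.
\]
Integration gives
\begin{equation}\label{area}
\int_0^1d_*=c+\tfrac12\lambda_*^2(1+s_*)=1-\lambda_*^2h(s_*)=p,
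\end{equation}
so $\mu_*\in\cM_q$. The next lemma tests every kernel against the eigenfunction of this one. That device is familiar from extremal problems for strings and Sturm--Liouville operators; compare \cite{Krein,Talenti}.

\begin{lemma}\label{spectral}
Let $d:(0,1)\to[0,1]$ be nonincreasing with integral $p$, and suppose that the kernel $\one_{\{v<d(u)\}}$ is symmetric almost everywhere. Then its operator satisfies $\|K\|\ge\lambda_*$, with equality exactly when $d=d_*$ almost everywhere.
\end{lemma}

\begin{proof}
Let $\phi_*(v)=(\max(v,2c)-c)^{-1/2}$ and $\Phi(v)=\int_0^v\phi_*$. Then $\Phi(v)=v/\sqrt c$ for $v\le2c$, and $\Phi(v)=2\sqrt{v-c}$ for $v\ge2c$. Consequently
\begin{equation}\label{norms}
K_*\phi_*=\Phi\circ d_*=\lambda_*\phi_*,\qquad
\|\phi_*\|^2=2(1+s_*),\qquad
\langle1,\phi_*\rangle^2=2\lambda_*e^{s_*}.
\end{equation}
As $\phi_*>0$, we have $\|K_*\|=\lambda_*$. Also $\Phi(v)^2\ge4(v-c)$ on $[0,1]$, so \eqref{area} gives
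\[
\|K\phi_*\|^2=\int_0^1\Phi(d(u))^2\,du\ge4(p-c)=\lambda_*^2\|\phi_*\|^2.
\]
This proves the inequality. If $\|K\|=\lambda_*$, then $\phi_*$ attains the norm, so $K^2\phi_*=\lambda_*^2\phi_*=K_*^2\phi_*$. Now $K^2\phi_*(v)=\int_{(v,1]}\Phi\,d\pi$, where $\pi$ is the law of $d(U_1)$. Since $\Phi>0$ on $(0,1]$, this function determines $\pi$, and $\pi$ determines the monotone function $d$.
\end{proof}

\section{Exact Closed-Form Minima}

For $t>0$ define $\tau,\sigma>0$ by
\[
h(\tau)=qt^2,\qquad h(-\sigma)=pt^2.
\]
Since $h(s_*)=qt_*^2$ and $h/\cosh^2$ is increasing,
\begin{equation}\label{range}
t<t_*\iff\tau<s_*\iff h(\tau)<q\cosh^2\tau\iff t<\cosh\tau.
\end{equation}

\begin{theorem}[The line]\label{line}
If $t\ge t_*$, then $F(t)=\infty$ for every $\mu\in\cM_q$. If $0<t<t_*$, then
\[
\min_{\mu\in\cM_q}F(t)=
\begin{cases}
\dfrac1{\cosh\tau-t},&\sinh\tau\le t,\\[2ex]
t+\cosh\sigma,&\sinh\tau>t.
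\end{cases}
\]
The minimizers are exactly the laws with the profile of $\mu^+_{1/2,\tau,t}$ in the first case, and of $\mu^-_{1/2,\sigma,t}$ in the second.
\end{theorem}

\begin{proof}
Let $\mu\in\cM_q$ have $F(t)<\infty$, and write $Y(\eta)=t+1/F(t)=\cosh s$. By \eqref{eta} and \eqref{key},
\[
qt^2\ge\sinh^2s-h(-s)=h(s).
\]
Hence $s\le\tau$, that is, $1/F(t)\le\cosh\tau-t$. By \eqref{range} this forces $t<t_*$. Similarly write $Y(\zeta)=F(t)-t=\cosh s'$. Then \eqref{zeta} and \eqref{key} give $pt^2\le h(-s')$, so $F(t)\ge t+\cosh\sigma$. Equality in the first bound requires $\eta=\frac12\one_{[0,\tau]}$, and equality in the second requires $\zeta=\frac12\one_{[0,\sigma]}$. In either case $\ell$ is determined too, and so is the profile.

It remains to attain the bounds. If $\sinh\tau\le t<\cosh\tau$, then $\ell=-\log(\cosh\tau-t)\ge\tau$. The reverse construction with $\eta=\frac12\one_{[0,\tau]}$ gives $\mu^+_{1/2,\tau,t}$. This law has $F(t)=e^\ell$, and it lies in $\cM_q$ by \eqref{eta}.

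If $\sinh\tau>t$, put $s_0=\operatorname{arsinh}t<\tau$. From $h(s_0)+h(-s_0)=t^2=h(\tau)+h(-\sigma)$ we get $\sigma<s_0$. Hence $\ell=\log(t+\cosh\sigma)>\sigma$. The reverse construction with $\zeta=\frac12\one_{[0,\sigma]}$ gives $\mu^-_{1/2,\sigma,t}$. This law has $F(t)=e^\ell$, and it lies in $\cM_q$ by \eqref{zeta}.
\end{proof}

For these minimizers, $t$ times the density has the form $\frac12se^{s(1-y)}$. This is the weight that the generating functions of \cite{Yuan} give to a spacing when their variable equals $1/2$, the branch point of the Catalan function appearing there.

Taking $t=1<t_*$ gives the following sharp bound on the waiting time.

\begin{corollary}\label{wait}
Let $\nu=\min\{n\ge2:X_{n-1}+X_n\le w\}$ and $q_0=\frac12\big(1+\sqrt2-\log(1+\sqrt2)\big)\approx0.7664$. Let $\tau,\sigma>0$ solve $h(\tau)=q$ and $h(-\sigma)=p$. Then
\[
\min_{\mu\in\cM_q}\mathbb E\nu=
\begin{cases}
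(\cosh\tau-1)^{-1},&q\le q_0,\\
1+\cosh\sigma,&q>q_0.
\end{cases}
\]
\end{corollary}

Since $h(\tau)=\tau^2/2+\tau^3/3+O(\tau^4)$, the minimum is $q^{-1}+\frac{2\sqrt2}{3}q^{-1/2}+O(1)$ as $q\to0$. It thus exceeds the association bound $1+1/q$ by an unbounded amount.

\begin{theorem}[The circle]\label{circle}
If $t\ge t_*$, then $B(t)=\infty$ for every $\mu\in\cM_q$. If $0<t<t_*$, there is a unique pair $\alpha\in(0,\frac12)$, $s>0$ such that, with $\beta=1-\alpha$,
\begin{equation}\label{param}
t=\beta(e^s-1)+\alpha+\frac{\alpha^2}{\beta}e^{-s},\qquad
qt^2=\beta^2(e^s-1)^2+2\alpha\beta(e^s-1-s),
\end{equation}
and
\[
\min_{\mu\in\cM_q}B(t)=\log\frac{\beta}{\beta-\alpha}+\alpha(s-1)-\frac{\alpha^2}{\beta}e^{-s}.
\]
The minimizers are exactly the laws with the profile of $\mu^+_{\beta,s,t}$.
\end{theorem}

\begin{proof}
The first assertion follows from \eqref{finite} and Theorem \ref{line}. Let $t<t_*$. For each $\alpha\in[0,\frac12]$ the second equation of \eqref{param} has a unique solution $s>0$, which is continuous in $\alpha$. Along this curve the right side of the first equation equals $t\sqrt q<t$ at $\alpha=0$, and $\cosh\tau>t$ at $\alpha=\frac12$. So \eqref{param} has a solution, which we fix.

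Put $z=\beta-\alpha$, $g_0=\beta\one_{[0,s]}$ and $r_0=ze^{-s}/\beta<e^{-s}$. By \eqref{values}, the equations \eqref{param} say that
\[
Y_0=t+r_0,\qquad qt^2=Y_0^2-1-2I_0+\cE_0.
\]
The reverse construction with $\eta=g_0$ and $\ell=-\log r_0>s$ shows that $\mu^+_{\beta,s,t}\in\cM_q$. By \eqref{B}, its value of $B(t)$ is $B_0=r_0-1-\log r_0-I_0$, which is the stated expression.

Now let $\mu\in\cM_q$ have $B(t)<\infty$. By \eqref{finite}, Lemma \ref{dictionary} applies. Put $\delta=r-r_0=Y(\eta)-Y_0$. Subtracting the two expressions for $qt^2$ and applying Lemma \ref{tangent} to $g=\eta$, we find
\[
0=2(Y_0-\beta e^{-s})\delta+\delta^2+2z\big(I(\eta)-I_0\big)+D.
\]
Here $Y_0-\beta e^{-s}=\beta e^s-z=z(1/r_0-1)$. Solving for $I(\eta)-I_0$ and inserting the result in \eqref{B} gives
\[
B(t)-B_0=\Big(\frac r{r_0}-1-\log\frac r{r_0}\Big)+\frac{\delta^2+D}{2z}.
\]
Both terms are nonnegative, and their sum vanishes exactly when $r=r_0$ and $\eta=g_0$. This identifies the minimizers. It also proves uniqueness in \eqref{param}, because a second solution would give a minimizer with a different $\eta$.
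\end{proof}

\begin{theorem}[Large samples]\label{large}
The minimum of $\lambda$ over $\cM_q$ is $1/\cosh s_*$, and it is attained exactly when $d=d_*$ almost everywhere. Every $\mu\in\cM_q$ satisfies $f_n\ge(\cosh s_*)^{-n}$ for all $n$. For fixed $q$, as $n\to\infty$,
\[
\inf_{\mu\in\cM_q}f_n\sim\frac{e^{s_*}}{1+s_*}(\cosh s_*)^{-n},\qquad
\inf_{\mu\in\cM_q}b_n\sim(\cosh s_*)^{-n}.
\]
The single law $\mu_*$ attains both asymptotics.
\end{theorem}

\begin{proof}
The first two assertions follow from Lemma \ref{spectral} and \eqref{sandwich}. For the asymptotics it suffices to consider laws $\mu_n\in\cM_q$ with $f_n(\mu_n)\le f_n(\mu_*)$, or with $b_n(\mu_n)\le b_n(\mu_*)$. Denote their operators by $K_n$, their boundary functions by $d_n$, and their norms by $\lambda_n$. In either case \eqref{sandwich} gives $p\lambda_n^n\le\lambda_*^{n-1}$, so $\lambda_n\to\lambda_*$.

By Helly's theorem, every subsequence of $(d_n)$ has a further subsequence converging in $L^1$ to a nonincreasing $d$. The squared Hilbert--Schmidt distance between the corresponding operators is $\int|d_n-d|$. The limit therefore satisfies the hypotheses of Lemma \ref{spectral} and has norm $\lambda_*$, so $d=d_*$. Hence $K_n\to K_*$ in norm.

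The kernel of $K_*^2$ is $\min(d_*(u),d_*(v))\ge2c>0$. By the Perron--Frobenius theorem for positive kernels, $\lambda_*$ is a simple eigenvalue of $K_*$ and all others have smaller modulus. So the nonnegative unit top eigenfunctions $\phi_n$ of $K_n$ converge to $\phi_*/\|\phi_*\|$. For large $n$, the other eigenvalues of $K_n$ have modulus at most a fixed $\gamma<\lambda_*$. The squares of all the eigenvalues sum to $p$, and therefore
\[
f_n(\mu_n)=\langle1,\phi_n\rangle^2\lambda_n^{n-1}+O(\gamma^n),\qquad
b_n(\mu_n)=\lambda_n^n+O(\gamma^n).
\]
By \eqref{norms}, $\langle1,\phi_n\rangle^2\to\lambda_*e^{s_*}/(1+s_*)$. Since $\lambda_n\ge\lambda_*$, the lower bounds follow. The choice $\mu_n=\mu_*$ gives the matching upper bounds.
\end{proof}

At $q=1/2$ the smallest decay factor is approximately $0.6176$ and the smallest mean waiting time is approximately $3.3688$. Association gives only $0.5$ and $3$. Continuous laws symmetric about $1$ have $a\equiv1/2$, so \eqref{ric} gives $F(t)=\sec t+\tan t$, and their values are $2/\pi\approx0.6366$ and $\sec1+\tan1\approx3.4082$. Exponential spacings of rate $s$ have $d(u)=\min(1,e^{-2s}/u)$, which differs from $d_*$. Thus the Poisson process never minimizes $\lambda$.

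We do not know the exact minimizer for $k\ge4$. The following elementary bound shows that the Poisson process is within a factor $k-1$ of the infimum.

\begin{proposition}
Let $m=k-1\ge2$ and $0<p<1$. Define $L>0$ by $e^{-L}\sum_{j<m}L^j/j!=p$, and put
\[
\lambda^{(k)}=\lim_{n\to\infty}\PP(X_{i+1}+\dots+X_{i+m}>w\text{ for }0\le i\le n-m)^{1/n}.
\]
Every law with $\PP(X_1+\dots+X_m>w)=p$ has $\lambda^{(k)}\ge e^{-L/m}$. The exponential law satisfying this constraint has $\lambda^{(k)}\le me^{-L/m}$.
\end{proposition}

\begin{proof}
The limit exists by submultiplicativity. Suppose that $\chi(u_1)+\dots+\chi(u_m)>w$, and extend $(u_i)$ periodically. On the event that $U_i\le u_i$ for all $i\le n$, every window sum exceeds $w$. Hence $u_1\cdots u_m\le(\lambda^{(k)})^m$. It follows that
\[
\PP(U_1\cdots U_m\le e^{-L})=p\le\PP\big(U_1\cdots U_m\le(\lambda^{(k)})^m\big),
\]
which proves the lower bound.

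For the exponential law, rescale so that the rate is $1$ and $w=L$. Put $\psi(x_1,\dots,x_{m-1})=\exp(\sum_{j<m}jx_j/m)$. On the positive orthant $\psi\ge1$, its expectation is finite, and
\[
\int_{L-x_1-\dots-x_{m-1}}^\infty\psi(x_2,\dots,x_m)\,e^{-x_m}\,dx_m
=me^{-L/m}\psi(x_1,\dots,x_{m-1}).
\]
Restricting the integral to $x_m\ge0$ can only decrease it. Insert the factor $\psi(X_{n-m+2},\dots,X_n)$ and integrate out $X_n,\dots,X_m$ in turn. This bounds the probability by $(me^{-L/m})^{n-m+1}\,\mathbb E\psi$.
\end{proof}

\end{document}
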